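# Counting NOTREKS-Feasible DAGs: How Far Marginal Independence Restricts Structure Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known marginal independencies can be imposed on structure learning by forbidding treks between the supplied pairs. We ask how much such knowledge can achieve. For every graph $H$ of supplied pairs on $d$ nodes, we determine the logarithm of the number of feasible DAGs within a factor of four, in terms of the independent sets of $H$. The earlier lower bound, based on the chromatic number, can be too small by a factor of order $d$. We obtain the leading constant in three settings: the most restrictive $H$ of average degree $\Delta\to\infty$, when $\Delta+1$ divides $d$; Erdős–Rényi DAGs of constant degree with a random fraction $q$ of their trek-free pairs supplied, when $dq(1-q)\to\infty$; and Erdős–Rényi DAGs of large constant degree with all these pairs supplied. As an application, we determine the minimax Kullback–Leibler risk of linear Gaussian models under every $H$, up to absolute constants, for sample sizes $n\ge 8d$.

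**Keywords:** Causal discovery, marginal independence, treks, enumeration, lower bounds

## 1 Introduction

Prior knowledge helps a score-based method by removing candidate graphs. Bleile, Lumpp and Drton (2026) study knowledge of marginal independence. They collect the pairs known to be independent in a graph $H$, the *NOTREKS information*, and admit only DAGs without a trek between any of these pairs. For the number $N(H)$ of such DAGs they prove
$$\log_2N(H)\ge\frac d2\Big(\frac d{\chi(H)}-1\Big),\tag{1}$$
and they suggest the chromatic number $\chi(H)$ as a measure of how restrictive $H$ is. For Erdős–Rényi DAGs of constant degree with complete information, they show that $\log N(H)$ has order $d$. The size of the search space under partial information, which their experiments also use, is left open.

As a function of $\chi(H)$ alone, (1) cannot be improved much. Complete multipartite graphs with large equal parts attain it asymptotically. The chromatic number does not determine the order of $\log N(H)$, however, even when the number of pairs is fixed. In Table 1, the smallest and the largest chromatic number leave search spaces with the same leading exponent.

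| $H$ | $\chi(H)$ | $\log_2N(H)$ |
|---|---|---|
| Balanced complete bipartite graph | $2$ | $d^2/4$ |
| Random graph of density $1/2$ | $d/(2\log_2d)$ | $\tfrac12 d\log_2^2d$ |
| Two disjoint cliques of size $d/2$ | $d/2$ | $d\log_2d$ |
| Clique of size $d/\sqrt2$ and isolated nodes | $d/\sqrt2$ | $d^2/4$ |

*Table 1: Leading terms for four graphs with $(1+o(1))d^2/4$ supplied pairs (Section 3.2).*

We show that the relevant quantity is the number of independent sets through each node. It determines $\log N(H)$ within a factor of four for every $H$, and asymptotically when the independent sets are numerous but small (Theorem 1). The lower bound comes from DAGs with only two layers. From this we derive an extremal bound for a given number of pairs (Theorem 2) and asymptotics for Erdős–Rényi DAGs (Theorems 3 and 4). For instance, supplying a fixed fraction $q\in(0,1)$ of the trek-free pairs at random leaves $\exp(\Theta(d\log^2d))$ DAGs. The two-layer DAGs also limit what any estimator of a linear Gaussian model can gain from $H$ (Theorem 5).

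### 1.1 Related Work

Pearl and Wermuth (1994) describe the marginal independence patterns that DAGs can represent. Textor et al. (2015) study and enumerate the DAGs with a given pattern, and two-layer DAGs appear there as posets of height one. Markham et al. (2022) and Deligeorgaki et al. (2024) analyze the resulting equivalence classes. These works prescribe dependencies as well as independencies. For $N(H)$, we know of no general bounds beyond those of Bleile et al. (2026).

Our counting uses Shearer's inequality (Chung et al., 1986) and a lower bound on the number of independent sets due to Sah et al. (2019), which extends Cutler and Radcliffe (2014). The comparison of a greedy construction with a first moment in Theorem 3 goes back to Grimmett and McDiarmid (1975).

Statistical lower bounds for Gaussian DAGs are known for exact recovery (Ghoshal and Honorio, 2017; Gao et al., 2022), for a known graph (Bhattacharyya et al., 2022), and for trees (Wang et al., 2024). Our application combines Theorem 1 with established ideas: progressive mixtures (Barron, 1987), the relation between Bayes risk and mutual information (Haussler and Opper, 1997), and signals of height $\sqrt{2\log(1/p)}$ that occur with probability $p$ (Donoho et al., 1992).

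## 2 Preliminaries

Logarithms are natural unless a base is shown. An event holds with high probability (w.h.p.) if its probability tends to one as $d\to\infty$.

### 2.1 Graphical Concepts

Graphs have node set $V=\{1,\dots,d\}$. In a DAG $G$, we write $\operatorname{ch}(v)$, $\operatorname{an}(v)$ and $\operatorname{de}(v)$ for children, ancestors and descendants. The last two sets include $v$. Two distinct nodes are joined by a *trek* if they have a common ancestor, and these pairs form the trek graph $T(G)$.

A DAG is *feasible* for an undirected graph $H$ if no edge of $H$ lies in its trek graph. Deleting edges from a DAG preserves feasibility. A set of nodes is *independent* in $H$ if it contains no edge of $H$.

### 2.2 Random DAGs

For fixed $k\ge0$, the Erdős–Rényi DAG $G_d$ contains each edge $i\to j$ with $i<j$ independently with probability $k/(d-1)$. *Information at rate $q$* includes each non-edge of $T(G_d)$ in $H$ independently with probability $q$. The case $q=1$ is *complete information*.

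## 3 The Size of the Search Space

### 3.1 Independent-Set Characterization

For $v\in V$, let
$$\mathcal F_v=\{S\subseteq V\setminus\{v\}: S\cup\{v\}\text{ is independent in }H\}.$$
Put $i_v=|\mathcal F_v|$ and $\alpha_v=\max_{S\in\mathcal F_v}|S|$, and define
$$\Phi=\Phi(H)=\sum_v\log i_v,\qquad \Gamma=\Gamma(H)=\sum_v\alpha_v.$$
Since $\mathcal F_v$ is closed under taking subsets, $\Gamma\log2\le\Phi$.

A DAG is *two-layer over $B\subseteq V$* if all its edges point from $V\setminus B$ to $B$. Let $N_2(H)$ be the maximum over $B$ of the number of feasible DAGs that are two-layer over $B$.

**Theorem 1 (Number of feasible DAGs).** *For every $H$,*
$$\tfrac14\Phi\le\log N_2(H)\le\log N(H)\le\Phi .$$
*Moreover, for every $\beta\in(0,1)$,*
$$\log N_2(H)\ge(1-\beta)\big(\Phi-2\Gamma\log(1/\beta)\big).$$
*In particular, if $\Gamma=o(\Phi)$, then both $\log N_2(H)$ and $\log N(H)$ equal $(1+o(1))\Phi$.*

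The proof is in Appendix A.1. Distinct two-layer DAGs over the same $B$ have distinct skeletons. All the bounds therefore also hold for the number of feasible Markov equivalence classes.

The theorem shows what colorings miss. The proof of (1) places an arbitrary DAG on each color class. A node $v$ in a class $C$ has $\alpha_v\ge|C|-1$, so any coloring produces at most $2^\Gamma$ DAGs in this way. When $\Gamma=o(\Phi)$, this exponent is of smaller order than the true one.

### 3.2 The Most Restrictive Information

Suppose that only the number $d\Delta/2$ of supplied pairs is prescribed.

**Theorem 2 (Extremal information).** *Let $g(x)=\log(x+2)/(x+1)$. If $H$ has average degree $\Delta$, then for every $\beta\in(0,1)$,*
$$\log N(H)\ge\beta(1-\beta)\,d\,(d-1-\Delta)\,g(\beta\Delta).$$
*Consequently, as $\Delta\to\infty$,*
$$\log N(H)\ge(1-o(1))\,d\,(d-1-\Delta)\,\frac{\log\Delta}{\Delta}.$$
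*If $\Delta+1$ is an integer dividing $d$, disjoint cliques of size $\Delta+1$ attain this bound up to a factor $1+o(1)$.*

The proof is in Appendix A.2. In this regime, the best use of a given number of pairs is to arrange them in equal blocks of pairwise independent variables.

We can now verify Table 1. Row three follows from Theorem 2. Row two is Theorem 3 below with $k=0$, and its chromatic number is due to Bollobás (1988). In rows one and four, let $M\sim d^2/4$ be the number of unsupplied pairs. Fix an order of the nodes, with the clique first in row four. Every set of unsupplied pairs, oriented along this order, is feasible. Hence $2^M\le N(H)\le d!\,2^M$.

## 4 Erdős–Rényi DAGs

### 4.1 Partial Information

For $q\in(0,1)$, define
$$\psi(d,q)=\max_{m\in\{0,1,2,\dots\}}\Big\{m\log\frac dm-\binom{m+1}2\log\frac1{1-q}\Big\},$$
where the term for $m=0$ is zero.

**Theorem 3 (Partial information).** *Fix $k\ge0$, and let $H$ be information at rate $q=q_d$ for $G_d$, with $dq(1-q)\to\infty$. Then, in probability,*
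$$\frac{\log N(H)}{d\,\psi(d,q)}\to1\qquad\text{and}\qquad\frac{d+\Gamma}{\Phi}\to0 .$$

The proof is in Appendix A.3. Evaluating the maximum gives
$$\log N(H)\sim\begin{cases}
\dfrac{d\log^2(dq)}{2q}, & q\to0,\ dq\to\infty,\\[3mm]
\dfrac{d\log^2d}{2\log\frac1{1-q}}, & q\in(0,1)\text{ fixed},\\[4mm]
d\log d\,\displaystyle\sum_{s\ge1}(1-s\gamma)_+, & 1-q=d^{-\gamma},\ \gamma\in(0,1)\text{ fixed}.
\end{cases}$$
The leading term does not depend on $k$. In the last regime, its coefficient changes slope at $\gamma=\frac12,\frac13,\dots$. The bound $2^{O(d)}$ for complete information fails as soon as $d(1-q)\to\infty$.

**Remark (Sparse candidates).** Fix $q<1$ and an integer $\kappa\ge1$. Among DAGs with at most $\kappa d$ edges, the information has no effect on the leading exponent. There are at most $(ed/\kappa)^{\kappa d}$ such DAGs in total. For a lower bound, fix $B$ with $|B|=\lceil d/\log d\rceil$. By Chernoff's bound, w.h.p. every set of at most $\kappa$ nodes has at least $a=(1-q)^\kappa|B|/2$ common non-neighbors in $B$. Each node outside $B$ can then choose $\kappa$ children in at least $a^\kappa/\kappa!$ ways. This gives $\exp((1-o(1))\kappa d\log d)$ feasible DAGs.

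### 4.2 Complete Information

For $q=1$, the bounds of Bleile et al. (2026) place $d^{-1}\log_2N(H)$ between roughly $(k-1)/2$ and a multiple of $e^{k^2+2k}$. The true growth is $ke^k/2$.

**Theorem 4 (Complete information).** *There are absolute constants $C$ and $k_0$ such that, for every fixed $k\ge k_0$, the complete information $H$ for $G_d$ satisfies w.h.p.*
$$\Big|\frac{\log_2N(H)}d-\frac{ke^k}2\Big|\le Ce^k\log k .$$

The proof is in Appendix A.4. An early node has about $e^k$ descendants. The factor $k/2$ arises because each node can use the largest descendant set among its many ancestors.

## 5 Statistical Viewpoint

Let $\mathcal P(H)$ contain the laws of all models $X=W^\top X+\varepsilon$ in which the support of $W$ is a feasible DAG and the noise variables are independent, centered, nondegenerate Gaussians. The minimax risk from $n$ independent observations is
$$R_n(H)=\inf_{\widehat P}\ \sup_{P\in\mathcal P(H)}\mathbb E\,\mathrm{KL}(P\,\|\,\widehat P),$$
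where the estimate $\widehat P$ may be any distribution on $\mathbb R^d$. Let $D\le d$ be one plus the maximum degree of the complement of $H$.

**Theorem 5 (Minimax risk).** *There is an absolute constant $c>0$ such that, for every $H$ and every $n\ge8D$,*
$$c\,\frac{d+\Phi}n\le R_n(H)\le8\,\frac{d+\Phi}n .$$
*If $d+\Gamma=o(\Phi)$ and $n/D\to\infty$, then $R_n(H)=(1+o(1))\Phi/n$.*

The proof is in Appendix A.5. For information at a fixed rate $q\in(0,1)$ and $n/d\to\infty$, it gives, in probability,
$$R_n(H)\sim\frac{d\log^2d}{2n\log\frac1{1-q}} .$$

**Remark (Edge masking).** Edge masking forbids only direct edges between supplied pairs. With $M$ unsupplied pairs, it admits at most $3^M$ DAGs, each with at most $M$ edges. At least $2^{M/2}$ of them are two-layer over one side of a maximum cut. The same proof then gives a minimax risk of order $(d+M)/n$. For fixed $q\in(0,1)$, this is still of order $d^2/n$. Enforcing the full no-trek constraints thus improves the worst-case risk by a factor of order $d/\log^2d$.

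## 6 Conclusion and Outlook

The independent sets of $H$ determine, up to absolute constants, both the exponent of the feasible search space and the minimax risk of linear Gaussian models for $n\ge8d$. For random information at a fixed rate in $(0,1)$, the exponent drops from order $d^2$ to order $d\log^2d$. This drop comes from excluding graphs with a superlinear number of edges.

Several questions remain. The best constant in the lower bound on $\log N(H)$ in Theorem 1 lies between $1/4$ and $1/2$, the latter by the edgeless $H$. The lower bound in Theorem 5 uses edge weights that shrink with $n$, so it does not describe recovery with strong edges. The matching estimator averages over all feasible DAGs and is not computationally efficient.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

A node and its children are pairwise joined by treks. Every feasible DAG therefore has $\operatorname{ch}(v)\in\mathcal F_v$ for all $v$. Hence $N(H)\le\prod_vi_v$, and every feasible DAG has at most $\Gamma$ edges.

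For two-layer DAGs this condition is also sufficient, because both ends of any trek lie in some set $\{v\}\cup\operatorname{ch}(v)$. Let $i_v(B)$ count the members of $\mathcal F_v$ contained in $B$. Then exactly $\prod_{v\notin B}i_v(B)$ feasible DAGs are two-layer over $B$.

Put each node in $B$ independently with probability $\beta$, and let $\varphi_v(\beta)=\mathbb E\log i_v(B)$. The event $v\notin B$ is independent of $i_v(B)$, so
$$\log N_2(H)\ge(1-\beta)\sum_v\varphi_v(\beta).\tag{2}$$

Let $S$ be uniform on $\mathcal F_v$. Shearer's inequality states that the entropy of $S\cap B$, averaged over $B$, is at least $\beta$ times the entropy of $S$. As $S\cap B$ takes at most $i_v(B)$ values, $\varphi_v(\beta)\ge\beta\log i_v$. Taking $\beta=1/2$ in (2) gives the bound $\Phi/4$.

For the second bound, let $\pi_u$ be the fraction of the sets counted by $i_v(B)$ that contain $u$. Closure under subsets gives $\pi_u\le1/2$, and $\sum_u\pi_u\le\alpha_v$. Differentiating the polynomial $\varphi_v$ yields
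$$\varphi_v'(\beta)=\sum_u\mathbb E\log\frac{i_v(B\cup\{u\})}{i_v(B\setminus\{u\})}=\frac1\beta\,\mathbb E\sum_{u\in B}\log\frac1{1-\pi_u}\le\frac{2\alpha_v}\beta .$$
Integrating from $\beta$ to $1$ gives $\varphi_v(\beta)\ge\log i_v-2\alpha_v\log(1/\beta)$, which we insert in (2). If $\Gamma=o(\Phi)$, we let $\beta\to0$ sufficiently slowly. ∎

### A.2 Proof of Theorem 2

By Sah et al. (2019, Theorem 1.4), a graph with degrees $d_u$ has at least $\prod_u(d_u+2)^{1/(d_u+1)}$ independent sets. The function $g(x)=\int_0^1(1+t(x+1))^{-1}dt$ is positive, decreasing and convex.

For $v\notin B$, apply this result to the subgraph of $H$ induced by the non-neighbors of $v$ in $B$. Writing $\deg_B(u)$ for the number of neighbors of $u$ in $B$, we get
$$\log i_v(B)\ge\sum_{u\in B:\ uv\notin H}g(\deg_B(u)).$$

Choose $B$ at random as before, and let $d_u$ be the degree of $u$ in $H$. For a non-edge $uv$, the events $u\in B$ and $v\notin B$ and the variable $\deg_B(u)$ are independent. Jensen's inequality gives
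$$\log N(H)\ge\beta(1-\beta)\sum_u(d-1-d_u)\,g(\beta d_u).$$
The summand is convex in $d_u\in[0,d-1]$, being a product of nonnegative decreasing convex functions. A second use of Jensen's inequality proves the first claim, and $\beta=1/\log\Delta$ gives the second.

For disjoint cliques, $i_v=(\Delta+2)^{(d-1-\Delta)/(\Delta+1)}$. Hence $\log N(H)\le\Phi=d(d-1-\Delta)g(\Delta)$. ∎

### A.3 Proof of Theorem 3

Let $T=T(G_d)$, and let $\delta_v$ be the degree of $v$ in $T$.

**Lemma 6 (Trek degrees).** *With $\theta=\log(1+e^{-4k})$, every node satisfies $\mathbb E e^{\theta\delta_v}\le2$.*

*Proof.* Start from $\{v\}$. Scan $v-1,\dots,1$, adding each node that has a child in the current set. This produces $\operatorname{an}(v)$. Then scan the remaining nodes in increasing order, adding each node that has a parent in the current set. The final set has size $1+\delta_v$. There are at most $2(d-1)$ steps, and no edge is inspected twice.

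Put $p=k/(d-1)$. In one step, the size $m$ grows by one with probability at most $mp$. For $x\in[0,1]$, the new size $m'$ therefore satisfies
$$\mathbb E[(1+x)^{m'}\mid\text{past}]\le(1+x)^m(1+mpx)\le(1+(1+2p)x)^m .$$
Iterate backwards from $x=e^{-4k}$, using $(1+2p)^{2(d-1)}\le e^{4k}$. ∎

Write $r=1-q$, $b=\log(1/r)$ and $\psi=\psi(d,q)$. Let $\lambda=\log\min\{dq,dr\}$. Then $\lambda\to\infty$ and $\lambda\le\log d$, and the term $m=1$ shows $\psi\ge\lambda$. Define
$$U(x)=\sum_{m\ge0}\frac{x^m}{m!}\,r^{\binom{m+1}2}.$$

**Lemma 7 (Stability).** *If $K\ge1$ and $\log K=o(\lambda)$, then $\log U(Kd)\le(1+o(1))\psi$.*

*Proof.* Put $x=2eKd$. From $m!\ge(m/e)^m$ we get $U(Kd)\le\sum_m2^{-m}e^{\psi(x,q)}=2e^{\psi(x,q)}$.

Let $m\ge1$ attain $\psi(x,q)$, and put $y=x/m$. Comparison with the term $m-1$ gives $bm\le\log y$. Hence $y^2\ge y\log y\ge xb\ge dq$. If $m\ge2$, then
$$\psi(x,q)=m\big(\log y-b(m+1)/2\big)\ge\tfrac14m\log y\ge m\lambda/8 .$$
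If $m=1$, then $\psi(x,q)=\log(xr)\ge\lambda$. In both cases,
$$\psi\ge\psi(x,q)-m\log(2eK)\ge(1-o(1))\,\psi(x,q).\qquad∎$$

Let $H^0$ contain each pair of nodes with probability $q$, independently of each other and of $G_d$. We may take $H=H^0\setminus T$. Let $i_v^0\le i_v$ be the count for $H^0$, and note that $\mathbb E i_v^0\le U(d)$.

**Lower bound on $\Phi$.** Fix $v$, and let $m$ attain $\psi$. Split $V\setminus\{v\}$ into $m$ parts, each with at least $d/m-1$ nodes. We build a random set in $m$ steps. At step $s$, let $C_s$ nodes of part $s$ be non-adjacent in $H^0$ to $v$ and to all nodes chosen so far. Choose uniformly among the $1+C_s$ options of adding one of them or adding none.

The final set determines all choices. Its entropy given $H^0$ is at most $\log i_v^0$, so
$$\mathbb E\log i_v^0\ge\sum_{s=1}^m\mathbb E\log(1+C_s).$$
Each step inspects new pairs. Given the past, $C_s$ is therefore binomial with success probability at least $r^s$. For $C\sim\mathrm{Bin}(a,\pi)$, we have $\mathbb E(1+C)^{-1}\le1/((a+1)\pi)$, and Jensen's inequality gives $\mathbb E\log(1+C)\ge\log((a+1)\pi)$. Thus
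$$\mathbb E\log i_v^0\ge\sum_{s=1}^m\log(dr^s/m)=\psi .$$

Let $Y=\Phi(H^0)/d$ and $\psi'=\log U(d)$. Then $\mathbb EY\ge\psi$, and $\mathbb Ee^Y\le e^{\psi'}$ by convexity. It follows that $\mathbb E(Y-\psi')_+\le1$, and so
$$\mathbb E(\psi'-Y)_+\le\psi'-\psi+1=o(\psi)$$
by Lemma 7. Hence $\Phi\ge dY\ge(1-o(1))d\psi$ w.h.p.

**Upper bounds on $\Phi$ and $\Gamma$.** Let $Z_v=\sum_{S\in\mathcal F_v}\lambda^{|S|}$. We show that w.h.p.
$$\sum_v\log Z_v\le(1+o(1))\,d\psi.\tag{3}$$
Both $\Phi$ and $\Gamma\log\lambda$ are at most the left-hand side. Together with the lower bound and Theorem 1, this proves the theorem.

By Lemma 6, $\sum_ue^{\theta\delta_u}\le\lambda d$ w.h.p. Condition on a graph $T$ with this property. Its maximum degree $\delta^*$ is at most $(2/\theta)\log d$, and its average degree is at most $(\log\lambda)/\theta$.

It suffices to show that w.h.p. $Z_v\le A_vZ_v'$ for all $v$, where $\sum_v\log A_v=o(d\psi)$ and $\mathbb EZ_v'\le U(Kd)$ with $\log K=O(\log\lambda)$. Indeed, the inequalities of Jensen and Markov then give $d^{-1}\sum_v\log Z_v'\le\log(\lambda U(Kd))$ w.h.p., and Lemma 7 yields (3). Passing to subsequences, we distinguish three cases.

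*Case 1: $b\le\theta$.* For $|S|=m$, the set $S\cup\{v\}$ is independent in $H$ with probability at most
$$r^{\binom{m+1}2}\prod_{u\in S\cup\{v\}}e^{\theta\delta_u}.$$
Hence $\mathbb EZ_v\le e^{\theta\delta_v}U(\lambda^2d)$, and we take $A_v=e^{\theta\delta_v}$.

*Case 2: $\theta<b\le2\log\log d$.* The term $m=\lfloor\log d/(2\log\log d)\rfloor$ shows $\psi=\Omega(\log^2d/\log\log d)$. Let $\omega=\lceil(7/\theta)\log d\rceil$. The expected number of independent sets of size $\omega$ in $H$ is at most
$$\big(d\,e^{-\theta(\omega-1-\delta^*)/2}\big)^\omega\to0,$$
so we may assume that there is none.

For $S\in\mathcal F_v$, extend $\{v\}$ to a maximal subset of $S\cup\{v\}$ that contains no edge of $T$. This subset is independent in $H^0$. Its closed neighborhood in $T$ contains $S$ and has at most $\omega(1+\delta^*)$ nodes. Therefore
$$Z_v\le i_v^0\,\lambda^\omega\big(1+\omega(1+\delta^*)\big)^\omega=i_v^0\,e^{O(\log d\log\log d)},$$
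and we take $Z_v'=i_v^0$.

*Case 3: $b>2\log\log d$.* Take $A_v=(1+\lambda)^{\delta_v}$, so that $\sum_v\log A_v=O(d\log^2\lambda)$. Let $Z_v'$ be the part of $Z_v$ coming from sets $S$ with no $T$-neighbor of $v$.

For such an $S$, let $S_0$ be a maximal subset containing no edge of $T$, and put $m=|S_0|$. Then $S_0\cup\{v\}$ is independent in $H^0$. Each node of $S\setminus S_0$ is a $T$-neighbor of $S_0$ and is non-adjacent to $v$ in $H^0$. These conditions on $H^0$ concern distinct pairs. Since $\lambda r\delta^*\le2/\theta$,
$$\mathbb EZ_v'\le\sum_m\frac{(\lambda d)^m}{m!}\,r^{\binom{m+1}2}(1+\lambda r)^{m\delta^*}\le U(e^{2/\theta}\lambda d).\qquad∎$$

### A.4 Proof of Theorem 4

Up to relabeling, $G_d$ arises from an undirected Erdős–Rényi graph by giving the nodes independent uniform labels $t_v\in[0,1]$ and directing each edge towards the larger label. Let $\epsilon=(\log k)/k$ and $B=\{v:t_v>1-\epsilon\}$. By Appendix A.1,
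$$\sum_{v\notin B}\log_2i_v(B)\le\log_2N(H)\le\sum_v\log_2i_v.\tag{4}$$
Here the independent sets of $H$ are the cliques of $T(G_d)$.

**Local limit.** For each fixed radius, the empirical distribution of neighborhoods in the undirected graph converges in probability to that of the root $o$ of a Poisson$(k)$ Galton–Watson tree (van der Hofstad, 2024, Chapter 2). This remains true with independent labels.

The summands in (4) are determined by any neighborhood containing $\operatorname{an}(\operatorname{de}(\operatorname{an}(v)))$ and its neighbors, and this set is almost surely finite in the limit. They are at most $\delta_v$, hence uniformly integrable by Lemma 6. Both sums in (4), divided by $d$, therefore converge in probability to the corresponding expectations at $o$.

In the tree, the unexplored neighbors of a node have labels forming a Poisson process of rate $k$. Ancestors and descendants thus grow as Yule processes. After time $s$, such a process has a geometric size on $\{1,2,\dots\}$ with mean $e^{ks}$.

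For $u\in\operatorname{an}(o)$, let $Y_u$ count the nodes reachable from $u$ without entering another node of $\operatorname{an}(o)$, including $u$ itself. Given the labeled ancestor tree, the $Y_u$ are independent geometric variables with means $e^{k(1-t_u)}$. For $z\in\operatorname{an}(o)$, the size of $\operatorname{de}(z)$ is the sum of $Y_u$ along the path from $z$ to $o$.

**Upper bound.** Ancestor sets are subtrees, and finitely many pairwise intersecting subtrees of a tree have a common node. Every clique containing $o$ thus lies in $\operatorname{de}(z)$ for some $z\in\operatorname{an}(o)$. Hence $i_o\le\sum_z2^{|\operatorname{de}(z)|}$. With $\eta=(1-1/k)e^{-k}\le\log2$, this implies
$$\eta\log_2i_o\le\log\sum_{z\in\operatorname{an}(o)}e^{\eta|\operatorname{de}(z)|}.$$

A geometric variable $Y$ with mean $\mu<1/\eta$ satisfies $\mathbb Ee^{\eta Y}=(1-\mu(1-e^{-\eta}))^{-1}\le(1-\mu\eta)^{-1}$. For a node with label $s$, this bound is
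$$w(s)=\big(1-(1-1/k)e^{-ks}\big)^{-1}.$$
We have $w\le k$ and $k\int_0^t(w(s)-1)\,ds\le\log k$. Summing over ancestral paths of each length $j$ gives
$$\mathbb E\Big[\sum_ze^{\eta|\operatorname{de}(z)|}\,\Big|\,t_o=t\Big]\le w(t)\sum_{j\ge0}\frac1{j!}\Big(k\int_0^tw(s)\,ds\Big)^j\le k^2e^{kt}.$$
By Jensen's inequality and integration over $t$,
$$\mathbb E\log_2i_o\le\frac{k/2+2\log k}{\eta}=e^k\big(k/2+O(\log k)\big).$$

**Lower bound.** A geometric variable $Y$ with mean $\mu$ can be coupled with a standard exponential variable $E$ so that
$$(\mu-1)E\le Y\le1+\mu E.\tag{5}$$
Together with $Y\ge1$, this gives $\mathbb E\log Y\ge\log\mu-2$.

Condition on $t_o=t\in(k^{-2},1-\epsilon)$. The number $A$ of ancestors of $o$ with label above $k^{-2}$ is geometric with mean $e^{kt-1/k}$. Call a node *early* if it is a parent of one of these and has label at most $k^{-2}$. Given $A$, the number $M$ of early nodes is Poisson with mean $A/k$, so $\mathbb E[(1+M)^{-1}\mid A]\le k/A$. The harmonic number $h_M=\sum_{j\le M}1/j$ therefore satisfies
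$$\mathbb Eh_M\ge\mathbb E\log(1+M)\ge\mathbb E\log(A/k)\ge kt-\log k-3 .$$

For an early node $z$, the variable $Y_z$ has mean at least $e^{k-1/k}$. The number $Y_z'$ of the nodes it counts that lie outside $B$ is geometric with mean at most $e^k/k$. Since $\operatorname{de}(z)$ is a clique containing $o$,
$$\log_2i_o(B)\ge\max_zY_z-\max_zY_z',$$
where both maxima are over early nodes and are zero if $M=0$.

The maximum of $M$ independent standard exponentials has mean $h_M$. By (5), the right-hand side has conditional mean at least
$$\big(e^{k-1/k}-e^k/k-2\big)h_M\ge e^k(1-3/k)\,h_M$$
for large $k$. Integrating over $t\in(k^{-2},1-\epsilon)$ gives $e^k(k/2-O(\log k))$. ∎

### A.5 Proof of Theorem 5

**Upper bound.** Use $n_1\ge4D$ observations to fit a Gaussian law $Q_G$ to every feasible DAG $G$. At a node with $m<D$ parents, use least squares and the unbiased variance estimate $\hat\sigma^2$, which has $\nu=n_1-m$ degrees of freedom.

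Suppose that $G$ is the true DAG. The excess squared prediction error at this node has mean $\sigma^2m/(\nu-1)$ and is independent of $\hat\sigma^2$. Also $\mathbb E[\sigma^2/\hat\sigma^2]=\nu/(\nu-2)$ and $\mathbb E\log(\hat\sigma^2/\sigma^2)\le0$. The node thus contributes at most
$$\frac12\Big[\Big(1+\frac m{\nu-1}\Big)\frac\nu{\nu-2}-1\Big]\le\frac{2(m+1)}{n_1}$$
to the expected divergence. Summing over nodes gives $\mathbb E\,\mathrm{KL}(P\|Q_G)\le2(d+\Gamma)/n_1$.

Let $n_2=n-n_1$, and let $\bar Q$ be the uniform mixture of the product laws $Q_G^{\otimes(n_2+1)}$. Define $\widehat P$ as the average of the predictive laws of $\bar Q$ after $0,\dots,n_2$ of the remaining observations. We have $\bar Q\ge Q_G^{\otimes(n_2+1)}/N(H)$. Convexity and the chain rule therefore give
$$R_n(H)\le\frac{2(d+\Gamma)}{n_1}+\frac{\Phi}{n_2+1}.$$
With $n_1=\lceil n/2\rceil$ and $\Gamma\log2\le\Phi$, this is at most $8(d+\Phi)/n$. For the asymptotic claim, take $n_1=\lceil\eta n\rceil$ with $\eta\to0$ sufficiently slowly.

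**Reduction to mutual information.** For a finite prior on $\mathcal P(H)$, let $J(t)$ be the mutual information between the parameter and $t$ observations. The posterior predictive law is the Bayes estimator, with risk $J(n+1)-J(n)$. These increments are nonincreasing because the observations are conditionally i.i.d. For $t>n$, it follows that
$$R_n(H)\ge J(n+1)-J(n)\ge\frac{J(t)-J(n)}{t-n}.\tag{6}$$

To obtain the term $d/n$, take the empty DAG with independent variances uniform on $\{1,1+n^{-1/2}\}$. In one coordinate, the two laws have squared Hellinger distance $\Omega(1/n)$ and divergence at most $1/(4n)$. Le Cam's two-point bound gives Bayes risk $\Omega(1/n)$, and $J$ is additive over coordinates.

**A prior on two-layer DAGs.** Let $B$ attain $N_2(H)$, and draw a feasible two-layer DAG over $B$ uniformly. Order the possible edges, and let $x_e$ indicate the presence of $e$. Put
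$$p_e=\mathbb P(x_e=1\mid x_{<e}),\qquad\ell_e=\log(1/p_e),\qquad L=\sum_e\mathbb E[p_e\ell_e],$$
omitting terms with $p_e=0$. Closure under edge deletion gives $p_e\le1/2$.

The expected binary entropies of the $p_e$ sum to $\log N_2(H)$. For $p\le1/2$, we have $(1-p)\log\frac1{1-p}\le\min\{p,\,p\log\frac1p\}$. Since $\sum_e\mathbb Ep_e\le\Gamma$, we obtain
$$\max\{\tfrac12\log N_2(H),\ \log N_2(H)-\Gamma\}\le L\le\Phi.\tag{7}$$

For a parameter $\tau>0$, set $W_e=x_e\sqrt{2\ell_e/\tau}$ and use unit noise variances. All parents are independent standard Gaussians, so
$$J(n)\le n\,\mathbb E\,\mathrm{KL}\big(P_W\|\mathcal N(0,I)\big)=\frac n2\,\mathbb E\|W\|_F^2=\frac{nL}\tau.\tag{8}$$

**Information in $t$ observations.** Regress each node of $B$ on its possible parents, of which there are fewer than $D$. The estimated coefficient of $e$ is $W_e+Z/\sqrt{\xi_e}$. Here $\xi_e$ depends only on the data outside $B$ and is chi-squared with at least $t-D$ degrees of freedom. The variable $Z$ is standard Gaussian. The DAG, $Z$ and the data outside $B$ are independent.

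By the chain rule and data processing,
$$J(t)\ge\sum_e\mathbb E\,I(p_e,\xi_e/\tau).$$
In this formula, $I(p,\rho)$ is the mutual information between $x\sim\mathrm{Bernoulli}(p)$ and $ax+Z$, where $a^2=2\rho\ell$ and $\ell=\log(1/p)$.

Keep only the contribution of $x=1$ to this information, and use $\log(1+u)\le u^s/s$ for $s\in(0,1)$. This gives
$$I(p,\rho)\ge p\Big(\ell-\mathbb E\log\big(1+e^{\ell-aZ-a^2/2}\big)\Big)\ge p\Big(\ell-\frac1s\,e^{s\ell(1-(1-s)\rho)}\Big).\tag{9}$$

**The bound for every $H$.** If $\rho\ge14$, then (9) with $s=1/2$ gives $I(p,\rho)\ge p(\ell-2p^3)\ge p\ell/2$. Take $\tau=4n$ and $t=113n$. By Chebyshev's inequality, $\xi_e\ge56n$ with probability at least $0.9$. Hence $J(t)\ge0.45L$, while $J(n)\le0.25L$ by (8). Now (6), (7) and Theorem 1 give
$$R_n(H)\ge\frac{L}{560n}\ge\frac{\Phi}{4480n}.$$

**The sharp constant.** Assume that $d+\Gamma=o(\Phi)$ and $n/D\to\infty$. Then $L\sim\Phi$ by (7) and Theorem 1. Fix $\eta\in(0,1)$, and take
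$$\tau=(1+\eta)n,\qquad t=\lceil(1+2\eta^2)\tau\rceil .$$
Uniformly in $e$, we have $\xi_e/\tau\ge1+\eta^2$ with probability $1-o(1)$. On this event, (9) with $s=\eta^2/(1+\eta^2)$ gives $I(p_e,\xi_e/\tau)\ge p_e(\ell_e-1/s)_+$. Thus
$$J(t)\ge(1-o(1))(L-\Gamma/s)=(1-o(1))\Phi,$$
while $J(n)\le\Phi/(1+\eta)$. By (6),
$$\liminf\frac{nR_n(H)}\Phi\ge\frac1{(1+\eta)(1+2\eta+2\eta^2)}.$$
Letting $\eta\to0$ completes the proof. ∎
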